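\documentclass[twocolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\mat}{\mathbf}
\newcommand{\cin}{c_\textrm{in}}
\newcommand{\cout}{c_\textrm{out}}
\newcommand{\re}{\mathop\mathrm{Re}}

\begin{document}

\title{Three communities out of many: spectral modularity maximization
above the detectability threshold of the block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the division of a network into at most $q$ communities by spectral
modularity maximization, meaning exact maximization of the modularity after
the modularity matrix is truncated to its $q-1$ leading eigenvectors. We
consider sparse stochastic block models with $q$ equal groups, in the limit
of large size~$n$ with mean degree growing faster than $\log n$. We prove
that there is an interval of signal strengths above the detectability
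threshold, the same for every $q\ge3$, in which the method finds exactly
three communities, apart from $o(n)$ vertices. At fixed~$q$, as the threshold
is approached, it picks out three of the planted groups and to leading order
scatters the others evenly. For large~$q$, almost all vertices are classified
correctly only beyond a second sharp threshold, at between $1.24$ and
$\sqrt2$ times the signal strength of the first, although $k$-means
clustering of the same eigenvectors achieves this everywhere above the first.
The number three comes from the Gaussian propeller theorem.
\end{abstract}

\maketitle

Many networks divide naturally into communities, sets of vertices more
densely connected to one another than to the rest, and much effort has gone
into methods for finding such divisions~\cite{Fortunato10}. Among the best
known is the maximization of modularity~\cite{NG04}, which is often carried
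out in approximate form using the leading eigenvectors of the modularity
matrix~\cite{Newman06}.

Nadakuditi and Newman~\cite{NN12} analyzed this spectral method on the
stochastic block model. They located a detectability threshold at which the
informative eigenvalues leave the continuous band, observed that it coincides
with the threshold for Bayesian inference~\cite{DKMZ11}, and concluded that
the method is optimal. For two groups they also gave the distribution of the
eigenvector elements, and hence the fraction of vertices classified
correctly. For $q>2$ groups they gave only the position of the threshold.
There $q-1$ eigenvalues emerge together, and one naturally supposes that $q$
communities emerge with them. In this paper we ask whether they do. We find,
for equal groups and mean degree large compared with $\log n$, that just
above the threshold the method returns three communities, whatever the value
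of $q\ge3$. We identify which three, and we show that for large~$q$ recovery
of all the groups requires a second and strictly higher threshold.

The multiway form of the method, known as vector partitioning, was developed
in Refs.~\cite{AY95,Newman06,RMP09,ZN15}. It was known that $k$ eigenvectors
yield at most $k+1$ communities~\cite{Newman06}, and Zhang and
Newman~\cite{ZN15} noted that the method can return fewer communities than it
is allowed. Their synthetic tests, however, use three groups, and they leave
formal performance results open. Rigorous work has since established that
other matrices give divisions correlated with the planted one down to the
threshold, even at bounded degree~\cite{BLM18,DM26}, and that maximization of
the full modularity recovers the groups when the signal is
strong~\cite{BC09,BGH26}. These results do not determine what vector
partitioning returns near the threshold. The effect we describe is also
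distinct from the resolution limit~\cite{FB07}, since our groups each contain
a fixed fraction of the network.

Our model has $n$ vertices in $q$ groups of equal size, with $g_i$ the group
of vertex~$i$. Edges are placed independently, with probability $\cin/n$
within groups and $\cout/n$ between them. We write
\begin{equation}
c={\cin+(q-1)\cout\over q},\qquad
\lambda={\cin-\cout\over q\sqrt c}
\end{equation}
for the mean degree and the signal strength, so that the threshold of
Ref.~\cite{NN12} falls at $\lambda=1$. Throughout, $n\to\infty$ with $q$ and
$\lambda>1$ fixed, $c/\log n\to\infty$, and $c/n\to0$. Statements about the
network hold with probability tending to one in this limit, and any limit in
$q$ or $\lambda$ is taken afterward.

The modularity matrix is $B_{ij}=A_{ij}-P_{ij}$, where $\mat A$ is the
adjacency matrix. The null model may be either $P_{ij}=c/n$ or
$P_{ij}=d_id_j/\sum_kd_k$, with $d_i$ the degree of~$i$. Let
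$z_1,\ldots,z_{q-1}$ be the largest eigenvalues of~$\mat B$, and let the
columns of $\mat V$ be corresponding orthonormal eigenvectors. Give vertex~$i$
the vector $r_i$ with elements $\sqrt{z_l}\,V_{il}$. When $\mat B$ is
truncated to these eigenvectors, the modularity of a division into
communities~$s$ is proportional to
\begin{equation}
\sum_s\Bigl|\sum_{i\in s}r_i\Bigr|^2 .
\label{eq:score}
\end{equation}
By a \emph{spectral division} we mean any division into at most $q$
communities that maximizes~\eqref{eq:score}. This is the problem posed in
Ref.~\cite{ZN15}, with the true number of groups supplied. For $q=2$ it is
solved by the signs of the leading eigenvector. The fraction of vertices
classified correctly is measured under the best one-to-one matching of
communities with groups.

We proceed in stages, beginning with the distribution of the vertex vectors.
Let $e_1,\ldots,e_q\in\mathbb R^{q-1}$ be the corners of a regular simplex,
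with $e_r\cdot e_{r'}=q\delta_{rr'}-1$. Let $g$ be a uniformly random group,
$e=e_g$, and $Z$ an independent standard Gaussian vector. Define
\begin{equation}
X=\alpha e+\beta Z,\qquad \alpha^2=1-\lambda^{-2},\quad\beta=\lambda^{-1}.
\label{eq:mixture}
\end{equation}
Each of $e$, $Z$, and $X$ has mean zero and identity covariance. Angle
brackets will denote averages.

\emph{Lemma 1.}---After a common orthogonal transformation and rescaling of
the~$r_i$, the empirical distribution of the pairs $(g_i,r_i)$ converges in
probability to the distribution of $(g,X)$, together with its second moments.

This is the $q$-group form of the law stated in Ref.~\cite{NN12}. Such laws
are known for Gaussian noise~\cite{MV21}, and the ingredients of the proof are
standard~\cite{BN11,BLM15}, but we give it for completeness. Let $\mat U$ be
the matrix with rows $e_{g_i}/\sqrt n$, let $\mat 1$ be the uniform unit
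vector, and put $\mat W=(\mat A-\av{\mat A})/\sqrt c$. The off-diagonal
elements of $\mat W$ have variance $[1+o(1)]/n$ and are bounded by
$c^{-1/2}$. Since $c\gg\log n$, we have $\|\mat W\|\le2+o(1)$~\cite{LHY18}.
Direct calculation gives, in operator norm,
\begin{equation}
\mat B/\sqrt c=\mat W'+\lambda\mat U\mat U^T+o(1).
\label{eq:spike}
\end{equation}
Here $\mat W'=\mat W$ for the first null model, and
$\mat W'=(\mat I-\mat1\mat1^T)\mat W(\mat I-\mat1\mat1^T)$ for the second.

Put $\tilde{\mat U}=(\mat U,\mat1)$ and fix a polynomial~$P$. Any empirical
moment of the rows of $\sqrt n\,P(\mat W)\tilde{\mat U}$ within one group is
$n^{-1}$ times a sum over collections of walks from a common vertex. Each term
is a product of elements of~$\mat W$ and a bounded function of the groups
visited, and it has mean zero unless every edge is used at least twice. There
are $O(n^v)$ terms with $v$ vertices and $k$ distinct edges. Each has mean
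$O(n^{-k})$, with a further factor $c^{-1/2}$ if some edge is used more than
twice. Since $v\le k+1$, only trees with every edge used exactly twice
survive. The same count for the square of the moment leaves only
vertex-disjoint pairs of trees, so its variance vanishes. The moments
therefore have the same limits as when $\mat W$ is drawn from the Gaussian
orthogonal ensemble.

In that ensemble $\tilde{\mat U}^TP(\mat W)\tilde{\mat U}\to\bar P\,\mat I$,
where the bar denotes an average over the semicircle law on $[-2,2]$. Moreover,
the part of $P(\mat W)\tilde{\mat U}$ orthogonal to $\tilde{\mat U}$ is
uniformly oriented. The rows of $\sqrt n\,P(\mat W)\mat U$ thus have the
limiting distribution
\begin{equation}
\bar P\,e+\bigl(\,\overline{P^2}-\bar P^2\bigr)^{1/2}Z,
\end{equation}
which is determined by its moments. By uniform approximation these
conclusions extend to $P(x)=1/(z-x)$ with $z=\lambda+1/\lambda>2$, for which
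$\bar P=1/\lambda$ and $\overline{P^2}=1/(\lambda^2-1)$.

Now set $\mat Y=\sqrt{\lambda^2-1}\,(z\mat I-\mat W)^{-1}\mat U$. The rows of
$\sqrt n\,\mat Y$ have the limiting distribution~\eqref{eq:mixture}, and
$\mat Y^T\mat Y\to\mat I$, while $\mat1^T\mat Y$ and $\mat1^T\mat W\mat Y$
vanish. Equation~\eqref{eq:spike} then gives
$\mat B\mat Y/\sqrt c=z\mat Y+o(1)$. By interlacing, at most $q-1$ eigenvalues
of $\mat B/\sqrt c$ exceed $2+o(1)$. Hence $z_l/\sqrt c\to z$ for $l<q$, and
$\mat V=\mat Y\mat O+o(1)$ with $\mat O$ orthogonal. This proves the lemma.

The next stage is to transfer the maximization to the limit. By a division
of~$X$ we mean a random label $S\in\{1,\ldots,q\}$, jointly distributed with
$g$ and~$Z$. Its cells are the events $S=s$, and we write
\begin{gather}
p_s=\Pr(S=s),\qquad f_{sr}=\Pr(S=s\,|\,g=r),\nonumber\\
a_s=\av{e\,1_{S=s}},\qquad b_s=\av{Z\,1_{S=s}}.
\end{gather}
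The moment of cell~$s$ is $m_s=\av{X1_{S=s}}=\alpha a_s+\beta b_s$, and the
score of the division is $\|m\|^2=\sum_s|m_s|^2$. Let $F$ be the largest
possible score. Writing $\|m\|$ as the maximum of $\sum_sM_s\cdot m_s$ over
lists of vectors with $\|M\|=1$, and maximizing over $S$ first, we obtain
\begin{equation}
\sqrt F=\max_{\|M\|=1}\av{\max_sM_s\cdot X}.
\label{eq:dual}
\end{equation}
The same formula holds for the empirical distribution of the vertex vectors.
Since $\max_sM_s\cdot x$ is a 1-Lipschitz function of~$x$, Lemma~1 shows that
the suitably scaled maximum of~\eqref{eq:score} tends to~$F$. Along any
subsequence on which the convergence in the lemma is almost sure, every limit
of the joint empirical distribution of group, vertex vector, and community is
thus an optimal division of~$X$. \emph{The fractions $f_{sr}$ for a spectral
division are therefore within $o(1)$ of those for some optimal division
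of~$X$}, and it is enough to study the latter.

Optimal divisions have some simple properties, noted in the Gaussian case by
Khot and Naor~\cite{KN09}. The moments sum to zero, and
\begin{equation}
m_s\cdot m_t\le0\qquad(s\ne t),
\label{eq:obtuse}
\end{equation}
since otherwise we could gain by merging two cells. Also
$F=\av{m_S\cdot X}\le\av{\max_sm_s\cdot X}\le F$, so that almost surely $S$
maximizes $m_s\cdot X$. A cell with $m_s=0$ is empty, because on it every
$m_t\cdot X$ must vanish. The nonzero moments are distinct,
by~\eqref{eq:obtuse}, so the nonempty cells are cones determined by their
moments. Finally, for any division,
\begin{equation}
|a_s|,\,|b_s|,\,|m_s|\le\sqrt{p_s},\qquad |b_s|\le h(p_s),
\label{eq:bounds}
\end{equation}
where $h(p)=p\sqrt{2\ln(1/p)}$. The first bounds are the Cauchy--Schwarz
inequality. The last follows from Jensen's inequality, which gives
$\exp(v\cdot b_s/p_s)\le\exp(|v|^2/2)/p_s$ for every vector~$v$.

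At the threshold $\alpha=0$ and $X$ is a standard Gaussian. Our problem then
becomes one posed by Khot and Naor in connection with kernel
clustering~\cite{KN09}, whose solution is as follows.

\emph{Propeller theorem.}---For any partition of Euclidean space into
finitely many measurable cells, the squared lengths of the Gaussian moments of
the cells sum to at most
\begin{equation}
F_P={9\over8\pi}=0.3580\ldots
\end{equation}
Equality holds only for a ``propeller,'' consisting, up to null sets, of three
$120^\circ$ sectors of a plane, each multiplied by the orthogonal complement
of the plane.

The inequality was proved in three dimensions by Heilman, Jagannath, and
Naor~\cite{HJN13} and in all dimensions in Ref.~\cite{OpenAI26}. The case of
equality is due to Heilman~\cite{Heilman26}.

This suggests that three communities are found near the threshold, but it does
not prove it. Small additional cells might appear as soon as $\alpha>0$.
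Furthermore, the groups in~\eqref{eq:mixture} are separated by about
$\alpha\sqrt{2q}$ standard deviations, so that for large~$q$ the distribution
of $X$ is far from Gaussian even when $\alpha$ is small. Our first result is
that neither of these things matters.

\emph{Theorem 1.}---There is a constant $\lambda_0>1$, independent of~$q$,
such that for all $q\ge3$ and $1<\lambda<\lambda_0$ every spectral division
places all but $o(n)$ vertices in three communities, each containing between
33\% and 34\% of the network. In particular, the fraction of vertices
classified correctly is at most $3/q+o(1)$.

The main step is to show that an optimal division of~$X$ has no small cells.
In this argument $\alpha$ is small and all constants are independent of~$q$.
For $0<y<1/3$, call a cell small at level~$y$ if $|m_s|\le y$, and large
otherwise. Let $N(y)$ be the number of large cells, $u(y)$ the total
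probability of the small ones, and $\delta(y)^2$ their total score.
From~\eqref{eq:bounds}, $N(y)\le y^{-2}$. A small cell has $|m_s|^2/p_s\le y$
if $p_s\ge y$, and otherwise we can use $|m_s|\le\alpha\sqrt{p_s}+h(p_s)$.
Summing over small cells,
\begin{equation}
\delta(y)^2\le\eta(y)\,u(y),\qquad\eta(y)=2\alpha^2+4y\ln(1/y).
\label{eq:eta}
\end{equation}

First we find two substantial moments that are not parallel. Applying a
propeller to $Z$ alone shows that $F\ge\beta^2F_P$. On the other hand, for any
unit vector~$v$ we have $\sum_s(v\cdot a_s)^2\le1$ and
$\sum_s(v\cdot b_s)^2\le1/\pi$. The latter holds because the positive values
of $v\cdot b_s$ sum to at most $1/\sqrt{2\pi}$, and likewise the magnitudes of
the negative ones. Take $v$ along the longest moment, say~$m_1$. Since
$F_P-1/\pi>0.039$, the components of the moments perpendicular to $m_1$ have
total square at least $0.03$ when $\alpha$ is small. Fix a constant $y_0$ with
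$\eta(y_0)\le0.01$ for small~$\alpha$. By~\eqref{eq:eta}, one of the at most
$y_0^{-2}$ large cells, say cell~2, has a perpendicular component of length at
least $y_0/10$. If $\Pi$ projects onto the plane of $m_1$ and~$m_2$, it
follows that
\begin{equation}
|\Pi x|\le C\max\bigl(|m_1\cdot x|,|m_2\cdot x|\bigr)
\label{eq:plane}
\end{equation}
for all~$x$ and a constant~$C$.

Next we show that small cells can exist only in the company of many large
ones. (A two-dimensional density bound of a related kind is used for exact
Gaussian optimizers in Ref.~\cite{OpenAI26}.) Take $y<y_0/10$ and let $w$ be
the sum of the small moments, so that $|w|\le\delta$ by~\eqref{eq:obtuse}.
Define the seminorms
\begin{equation}
D(x)=\Bigl[\sum_{s\ \textrm{small}}(m_s\cdot x)^2\Bigr]^{1/2},\quad
H(x)=D(x)+|w\cdot x|.
\end{equation}
If $X$ falls in a small cell, then $m_t\cdot X\le D(X)$ for every~$t$. The
values of $m_t\cdot X$ for the $N$ large cells sum to $-w\cdot X$, so each has
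magnitude at most $NH(X)$. Thus, by~\eqref{eq:plane},
\begin{equation}
|\Pi X|\le CN\bigl[H(X-\Pi X)+2\delta|\Pi X|\bigr].
\end{equation}
If $CN\delta\le1/4$, this implies $|\Pi X|\le2CNH(X-\Pi X)$. Given $e$ and
$X-\Pi X$, the two-dimensional vector $\Pi X$ has density at most
$1/(2\pi\beta^2)$, and $\av{H(X-\Pi X)^2}\le4\delta^2$. Hence
$u\le C'N^2\delta^2$ for a constant~$C'$. If $CN\delta>1/4$, such a bound
holds trivially. Combining it with~\eqref{eq:eta}, we see that $u>0$ requires
$C'N^2\eta\ge1$. For all $y$ below a suitable constant, and $\alpha^2\le y$,
we conclude that
\begin{equation}
u(y)>0\quad\Longrightarrow\quad N(y)\ge y^{-1/3}.
\label{eq:many}
\end{equation}

Many large cells, however, leave almost no room for small ones. Fix a small
constant~$y$, take $\alpha\le y^{22}$, and suppose that $u(y^{20})>0$. Then
$N(y)\ge y^{-1/3}$. If $X$ lies in a cell that is small at level~$y^3$, one of
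three things must happen. The first is that $D(X)>y$, with $D$ defined at
level~$y^3$. This has probability at most
$\eta(y^3)u(y^3)/y^2\le u(y^3)/2$. The second is that
$\alpha|m_t\cdot e|>y$ for some~$t$, which has probability at most
$\alpha^2/y^2$. The third is that $\beta m_t\cdot Z\le2y$ for all~$t$. The
Gaussian variables $m_t\cdot Z$ are nonpositively correlated, so by Slepian's
inequality~\cite{Slepian62} the probability of this last event is at most the
product of the individual probabilities. That product is at most
$\Phi(3)^{N(y)}$, where $\Phi$ is the normal distribution function.
Altogether,
\begin{equation}
u(y^3)\le2\,\Phi(3)^{y^{-1/3}}+2y^{42}<y^{40},
\end{equation}
provided $y$ was chosen small enough. A cell with $|m_s|>y^{20}$ has
$p_s>y^{40}$, so no cell has $y^{20}<|m_s|\le y^3$. Therefore
$N(y^{20})=N(y^3)\le y^{-6}$, whereas~\eqref{eq:many} gives
$N(y^{20})\ge y^{-20/3}$. This contradiction shows that every nonempty cell
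has $|m_s|>y^{20}$.

To finish, take any sequence of optimal divisions with $\alpha\to0$ and
arbitrary $q\ge3$. Their numbers of nonempty cells are bounded. Passing to a
subsequence, we may assume that this number and the dimension of the span of
the moments are constant, and that the moments converge in orthonormal
coordinates on the span. The limits are nonzero, and by~\eqref{eq:obtuse} they
are distinct. The projection of $X$ onto the span tends to a standard
Gaussian, so the limiting cones have these limits as their Gaussian moments,
with score $\lim F\ge F_P$. By the propeller theorem there are exactly three
of them, each of probability~$1/3$. This proves Theorem~1.

The smallest case in which groups are lost is $q=4$, the case of the familiar
``four groups'' benchmark. One might guess that the method copes by merging
planted groups. Close to the threshold it does something quite different.

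\emph{Theorem 2.}---Fix $q\ge4$ and let $\lambda\downarrow1$. The groups, and
the three communities $s=1,2,3$ of a spectral division, can be numbered so
that the fraction of group~$r$ placed in community~$s$ is
\begin{equation}
f_{sr}=p_s+o(\alpha)+
\begin{cases}
\frac34\alpha\sqrt{q/\pi}\,\bigl(\delta_{sr}-\frac13\bigr)&r\le3,\\
0&r>3,
\end{cases}
\label{eq:select}
\end{equation}
where $p_s$ is the fraction of all vertices in community~$s$. The fraction
classified correctly is $1/q+3\alpha/(2\sqrt{\pi q})+o(\alpha)$.

Thus the method does beat chance just above the threshold. It does so by
breaking the symmetry among the groups, sorting three of them and, to leading
order, ignoring all the others.

To prove this, we expand the density of $X$ relative to the standard Gaussian
in Hermite polynomials, using Mehler's formula. The terms of first and second
order vanish because $e$ has mean zero and identity covariance. What remains is
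$1+\alpha^3K(x)/6+O(\alpha^4)$ in mean square, where
$K(x)=q^{-1}\sum_r(e_r\cdot x)^3$ is a Hermite polynomial of pure degree
three. Uniformly over $\|M\|=1$, therefore,
\begin{equation}
\av{\max_sM_s\cdot X}=\av{\max_sM_s\cdot Z}+{\alpha^3\over6}T(M)+O(\alpha^4),
\end{equation}
with $T(M)=\av{K(Z)\max_sM_s\cdot Z}$. Every propeller maximizes the first
term on the right. We have already seen that the optimal moments approach the
set of propellers, and comparison with a fixed propeller now shows that any
limit must maximize $T$ within that set.

Identify the plane of a propeller with the complex plane, with
coordinate~$\zeta$ and with the $M_s$ pointing along the cube roots of unity.
By symmetry, the third-degree Hermite component of $\max_sM_s\cdot x$ is a
multiple of $\re\zeta^3$. The multiple is positive, since
$\int_{-\pi/3}^{\pi/3}\cos\theta\cos3\theta\,d\theta>0$. Hence $T$ is a
positive constant times $\re\sum_rw_r^3$, where $w_r$ is the projection of
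$e_r/\sqrt{2q}$ onto the plane. Because $e$ has identity covariance,
\begin{equation}
\sum_r|w_r|^2=1,\qquad\sum_rw_r^2=0.
\label{eq:frame}
\end{equation}
We claim that the maximum of $\re\sum_rw_r^3$ over all complex numbers
satisfying~\eqref{eq:frame} is $1/\sqrt3$. It is attained only when three of
the $w_r$ are the cube roots of unity divided by~$\sqrt3$ and the rest vanish.

Consider first a maximizer whose nonzero elements are distinct. The
constraints define a smooth manifold, and the Lagrange condition is
$w_r^2=\Lambda\bar w_r+\mu w_r$ with $\Lambda$ real. Multiplying by $w_r$ and
summing shows that $\Lambda$ is the maximum itself, so $\Lambda\ge1/\sqrt3$.
Eliminating $\bar w_r$ between the condition and its complex conjugate, we
find that every nonzero $w_r$ is a root of
\begin{equation}
w^3-2\mu w^2+(\mu^2-\Lambda\bar\mu)w+\Lambda(|\mu|^2-\Lambda^2).
\end{equation}
So there are two or three nonzero elements. If there are two,
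then~\eqref{eq:frame} makes one of them $\pm i$ times the other, and
$|\sum_rw_r^3|=1/2$, which is too small. If there are three, they are all the
roots, and $\sum_rw_r^2=2(\mu^2+\Lambda\bar\mu)=0$. Either $|\mu|=\Lambda$,
which would make one root zero, or $\mu=0$, which gives the claimed
configuration.

Repeated nonzero elements do not occur. A pair $(w,w)$ can be replaced by
$(\pm\sqrt2\,w,0)$ without violating~\eqref{eq:frame}, and one choice of sign
increases the objective unless $\re w^3=0$. In the latter case, repeated
replacement would lead to a maximizer with distinct nonzero elements, one of
them having $\re w^3=0$, and we have just excluded this. The claim follows.

The maximizing configuration is realized by projection onto the plane parallel
to the triangle formed by three corners of the simplex. After renumbering, the
limiting moments, which have squared length $F_P/3$, are therefore
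\begin{equation}
m_s={3\over4\sqrt{\pi q}}\Bigl[e_s-\tfrac13(e_1+e_2+e_3)\Bigr].
\end{equation}
Since the cells are cones, $f_{sr}$ is the Gaussian measure of a cell
translated by $-\alpha e_r/\beta$. Expanding to first order gives
$f_{sr}=p_s+\alpha\,e_r\cdot m_s+o(\alpha)$, which is Eq.~\eqref{eq:select}.
Summing $f_{ss}/q$ over $s\le3$ completes the proof.

We now turn to the signal strength needed to find all the groups. Dividing $X$
by~$\alpha$, we can write $\sqrt F/\alpha$ as
\begin{equation}
L_q(\tau)=\max_S\|a+\tau b\|,\qquad\tau=(\lambda^2-1)^{-1/2}.
\end{equation}
The planted division $S=g$ has $b=0$ and $\|a\|^2=1-1/q$. For a general
division, the inner products of the $e_r$ give
\begin{equation}
\|a\|^2=\kappa-\sum_sp_s^2=\kappa(1-1/q)-\Delta,
\label{eq:signal}
\end{equation}
where
\begin{equation}
\kappa={1\over q}\sum_{s,r}f_{sr}^2\le1,\qquad
\Delta={1\over q^2}\sum_s\sum_{r\ne r'}f_{sr}f_{sr'}.
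\end{equation}
At fixed~$q$, optimality forces $\kappa\to1$ and $\Delta\to0$ as $\tau\to0$,
so a strong enough signal yields $q$ communities. For many groups the change
occurs at a sharp threshold.

\emph{Theorem 3.}---There is a constant $\lambda_*$, with
\begin{equation}
1.24<(1-F_P)^{-1/2}\le\lambda_*\le\sqrt2,
\label{eq:second}
\end{equation}
such that the following hold for all $q$ sufficiently large, depending
on~$\lambda$. (a)~If $\lambda>\lambda_*$, every spectral division has $q$
communities and classifies a fraction at least $1-q^{-6}$ of the vertices
correctly. (b)~If $1<\lambda<\lambda_*$, every spectral division has a
community of at least $\epsilon n$ vertices, where $\epsilon>0$ depends only
on~$\lambda$. It therefore classifies a fraction at most $1-\epsilon+1/q$
correctly.

To define $\lambda_*$, let $\xi$ be any finite-dimensional random vector with
mean zero and identity covariance. Choose $q$ points whose empirical
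distribution approximates that of~$\xi$, with second moments, and correct them
by an affine map to have mean zero and identity covariance exactly. Any such
set of points is an orthogonal projection of $e_1,\ldots,e_q$. By
Eq.~\eqref{eq:dual}, $\liminf_qL_q(\tau)^2$ is then at least the score of any
finite division of $\xi+\tau Z$. Taking $\xi$ to be the simplex vector for
another number of groups shows that
\begin{equation}
L(\tau)=\lim_{q\to\infty}L_q(\tau)=\sup_qL_q(\tau)
\end{equation}
exists. Each $L_q$ is convex and even in~$\tau$ and bounded by
$\sqrt{1+\tau^2}$. Hence $L$ is continuous and nondecreasing for $\tau\ge0$,
with $L(0)=1$. We set
\begin{equation}
\tau_*=\max\{\tau:L(\tau)=1\},\qquad\lambda_*=\sqrt{1+\tau_*^{-2}}.
\end{equation}
Taking $\xi$ to be Gaussian and dividing by a propeller gives
$L(\tau)^2\ge(1+\tau^2)F_P$. This shows that $\tau_*$ is finite and gives the
lower bound in~\eqref{eq:second}.

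For the upper bound we show that $|a_s+b_s|\le\sqrt{p_s}$ for every cell, so
that $L(1)\le1$. Let $Y=v\cdot(e+Z)$, with $v$ a unit vector along $a_s+b_s$.
For any $\theta>0$,
\begin{equation}
|a_s+b_s|\le\theta p_s+\av{(Y-\theta)_+}.
\end{equation}
It suffices to show that the last term is at most $1/(4\theta)$, since we can
then take $\theta=1/(2\sqrt{p_s})$. Define $G(t)=\Phi'(t)-t\Phi(-t)$. For
$t\ge0$ the average of $|t+v\cdot Z|$ is $t+2G(t)$. This is a concave function
of~$t^2$, because its derivative in~$t$, divided by~$t$, is the decreasing
function $[2\Phi(t)-1]/t$. The mean square of $v\cdot e-\theta$ is
$1+\theta^2$, so Jensen's inequality gives
\begin{equation}
\av{(Y-\theta)_+}\le\tfrac12(t-\theta)+G(t),\qquad t=\sqrt{1+\theta^2}.
\end{equation}
The required bound is thus $J(t)=4\theta(t+\theta)^2G(t)\le1$. Each of
$\theta$, $t+\theta$, and $G(t)$ is log-concave in $t>1$, so $\ln J$ is
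concave. Its derivative is $t/\theta^2+2/\theta-\Phi(-t)/G(t)$, which equals
$0.027\ldots$ at $t=5/3$ and $-0.85\ldots$ at $t=2$. The maximum lies between
these points. Since $J(5/3)=48\,G(5/3)<0.952$, it is less than
$0.952\exp(0.01)<1$, as required.

Part~(b) is now quick. If $\tau>\tau_*$, there is an $\epsilon'>0$ such that
$L_q(\tau)\ge1+\epsilon'$ for all large~$q$. Some nonempty cell then has
$|a_s+\tau b_s|\ge(1+\epsilon')\sqrt{p_s}$. By~\eqref{eq:bounds}, this
requires $\tau\sqrt{2p_s\ln(1/p_s)}\ge\epsilon'$, which bounds $p_s$ below
independently of~$q$.

For part~(a), let $\gamma=\tau/\tau_*<1$, and allow constants $C$ to depend
on~$\tau$. For an optimal division, convexity gives
\begin{equation}
1-1/q\le\|a+\tau b\|^2\le(1-\gamma)\|a\|^2+\gamma L(\tau_*)^2.
\end{equation}
With~\eqref{eq:signal} and $L(\tau_*)=1$, this implies $\sum_sp_s^2\le C/q$.
Hence $|a_s|$ and $|b_s|$ are at most $Cq^{-1/4}$. Next apply the last bound
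of~\eqref{eq:bounds} within each group, to the cell or its complement,
whichever is smaller. Since
$h(x)\le x\sqrt{20\ln q}+h(q^{-10})$, we get for large~$q$
\begin{equation}
|b_s|\le C\sqrt{\ln q}\;{1\over q}\sum_rf_{sr}(1-f_{sr})+q^{-9}.
\end{equation}
Summing, $\sum_s|b_s|\le C\sqrt{\ln q}\,(1-\kappa)+q^{-8}$. Therefore, again
for large~$q$,
\begin{align}
1-1/q&\le\|a\|^2+Cq^{-1/4}\sum_s|b_s|\nonumber\\
&\le\kappa(1-1/q)-\Delta+\tfrac14(1-\kappa)+q^{-8},
\end{align}
which gives $\frac12(1-\kappa)+\Delta\le q^{-8}$. For every group,
$\max_sf_{sr}\ge\sum_sf_{sr}^2\ge1-2q^{-7}$, so almost all of the group lies
in one cell. No two groups share that cell, since $\Delta$ would then exceed
$q^{-2}$. This completes the proof of Theorem~3.

It might be thought that the eigenvectors are to blame for these failures, but
the information is there to be had. Suppose that we cluster the same vertex
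vectors by $k$-means with $k=q$, as proposed by White and Smyth~\cite{WS05},
again taking the exact optimum. This amounts to dividing each term
of~\eqref{eq:score} by the size of its community. By Lemma~1, any limit of the
resulting divisions does at least as well as the planted one, so that
$\sum_s|a_s+\tau b_s|^2/p_s\ge q-1$. (Vanishing cells contribute nothing,
because second moments converge.) By~\eqref{eq:bounds},
$\sum_s|b_s|^2/p_s\le2\ln q$. Write $\pi_{sr}=f_{sr}/(qp_s)$ for the fraction
of cell~$s$ drawn from group~$r$. Then
$\sum_s|a_s|^2/p_s=\sum_{s,r}f_{sr}\pi_{sr}-1$, and the triangle inequality
gives
\begin{equation}
\sum_{s,r}f_{sr}\pi_{sr}\ge q(1-\omega),\qquad
\omega=2\tau\sqrt{2\ln q\over q}.
\end{equation}
Both $\sum f_{sr}(1-\pi_{sr})$ and $\sum\pi_{sr}(1-f_{sr})$ are thus at most
$q\omega$. The pairs for which $f_{sr}$ and $\pi_{sr}$ both exceed $\frac12$
form a matching, and these two bounds show that the remaining pairs carry at
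most $4q\omega$ of the total $\sum f_{sr}=q$. So $k$-means classifies a
fraction at least $1-4\omega-o(1)$ of the vertices correctly, which tends to
one with~$q$ for \emph{every} $\lambda>1$. For $1<\lambda<\lambda_0$ and many
groups, one rule applied to the eigenvectors gets almost every vertex right,
while spectral modularity maximization gets almost every vertex wrong. Its
optimality in the sense of Ref.~\cite{NN12} concerns the onset of correlation
with the planted groups, and does not extend to finding them.

Several questions remain open. Our proof gives no numerical value for
$\lambda_0$, and we have only bracketed~$\lambda_*$. It would be interesting
to know how the number of communities grows between the two, and whether for
large~$q$ the fraction classified correctly jumps at $\lambda_*$ all the way
from zero to one. Our theorems also concern the global maximum of the
truncated modularity. They make no claim about the full modularity, about
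truncations that retain eigenvectors from the continuous band, or about
iterative heuristics such as that of Ref.~\cite{ZN15}. Such a heuristic could
conceivably find more of the planted structure by stopping at a local maximum
than by reaching the global one.

\end{document}
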